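# Combining Sampled Local Networks at the Cramér–Rao Limit on Every Cover of Small Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to combine the local networks of a similarity network when each supplies a fixed number of independent draws of a hypothesis. The cover, the sample sizes and the true probabilities define an electrical network on the $n$ hypotheses of positive probability; let $\rho$ be its largest effective resistance. If $\rho\log n$ is below an absolute constant, a randomized polynomial-time algorithm estimates all log odds simultaneously, each to within the square root of its own resistance times $O(\sqrt{\log n})$. As $\rho\log n\to0$, it attains the Cramér–Rao variance, with no further assumption on the cover or on the range of the probabilities. No weaker condition on $\rho$ and $n$ ensures uniform consistency, and maximum likelihood can diverge under this one.

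## 1 INTRODUCTION

Heckerman (1991) introduced similarity networks so that a large diagnostic model could be assembled from small ones, each comparing a few hypotheses. Geiger and Heckerman (1993) showed that diagnosis can also be carried out in the small models. One computes a posterior within each subset of hypotheses and then solves linear equations that tie the subsets together. The solution is unique when the subsets form a connected cover and all probabilities are positive. They noted two limits of this method: zeros can leave the equations underdetermined, and separately assessed local networks can make them inconsistent.

When the local answers are frequencies in random samples, combining them is the estimation problem for the models of Bradley and Terry (1952) and Luce (1959). The usual method is maximum likelihood, which is also the pairwise coupling rule of Hastie and Tibshirani (1998). Its error for individual hypotheses is understood when all pairs are compared (Simons and Yao, 1999), when pairs are chosen at random (Chen et al., 2019; Gao et al., 2023), and when the cover has good expansion (Han and Xu, 2023).

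For arbitrary covers by pairs and bounded odds, Shah et al. (2016) bound the average error through the spectrum of the graph. Hendrickx et al. (2019, 2020) identify effective resistance as the quantity that governs the minimax rate, once every pair in the cover has been sampled sufficiently often. Li et al. (2022) and Chen (2023) bound the individual errors of maximum likelihood on general graphs. Chen's bound is in terms of resistance and holds under an additional condition on the sample sizes. Kleinberg et al. (2026) study a related worst-case problem in which a learner chooses which subsets to sample.

In this paper we show that small resistance alone suffices, provided the draws are independent and their numbers are fixed in advance. The subsets may have any size and arrangement, each may be sampled only once, and the odds may be arbitrarily large. Our algorithm counts the assignments of outcomes that would produce certain totals. When $\rho\log n\to0$, its error in each log odds is asymptotically normal, with variance equal to the resistance between the two hypotheses. We also give a cover on which this condition holds and maximum likelihood diverges, so no analysis of that method could give the same result. The main tool is a theorem on moving one count in a sum of independent categorical variables.

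The proofs use martingales and basic facts about electrical networks. For the latter, see (Doyle and Snell, 1984).

## 2 DEFINITION OF THE COMBINATION PROBLEM

Let $H$ be a finite set of hypotheses, and let $p$ be an unknown distribution on $H$. In diagnosis, $p$ is the posterior given the findings, and the local network for a subset $A$ determines $p(\cdot\mid A)$. The distribution $p$ may also be a prior that is to be recovered from sources each of which sees only the cases in one subset.

**Definition** A *design* is a fixed list $A_1,\ldots,A_N$ of subsets of $H$, with repetitions allowed and $p(A_t)>0$ for each $t$. *Trial* $t$ returns a hypothesis $Y_t$ drawn from $\pi_t=p(\cdot\mid A_t)$, independently of the other trials. The *count vector* is $S=\sum_t e_{Y_t}$, where $e_a$ is the unit vector of hypothesis $a$.

As an example, take three hypotheses from the secured-building story of Geiger and Heckerman: *spy*, *visitor* and *worker*. Give each pair three trials. Suppose that *visitor* occurs twice against *spy*, and that *worker* occurs twice against each of the others. The odds of *worker* to *spy* are then 2 by the direct comparison and 4 by way of *visitor*. No distribution satisfies both.

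To say how well such a conflict can be resolved, we replace connectedness by a quantitative notion. We define it for an arbitrary set of hypotheses, so that rare and impossible ones can be left out.

**Definition** Let $B$ be a set of $n\ge2$ hypotheses of positive probability. Write $\mu_t=\pi_t(\cdot\mid B)$ and define the $B\times B$ matrices

$$L_t=\pi_t(B)\left(\operatorname{diag}\mu_t-\mu_t\mu_t^{\top}\right),\qquad L=\sum_t L_t ,$$

with $L_t=0$ if $\pi_t(B)=0$. The *resistance* between distinct $a,b\in B$ is given by

$$1/R(a,b)=\min\{f^{\top}Lf:\ f\in\mathbb R^B,\ f(a)-f(b)=1\},$$

and $R(a,a)=0$. The *resistance diameter* of $B$ is $\rho=\max_{a,b\in B}R(a,b)$.

Thus $L$ is the Laplacian of a network with conductance $\sum_t\pi_t(a)\pi_t(b)/\pi_t(B)$ between $a$ and $b$. When $B$ is the support of $p$, the matrix $L$ is the Fisher information for $\log p$, and $R(a,b)$ is the Cramér–Rao variance for $\log(p(a)/p(b))$. In this case we write

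$$\bar R=\sum_{a,b}p(a)p(b)R(a,b).$$

If $p$ is strictly positive and $B=H$, then $\rho$ is finite exactly when the sets $A_t$ form a connected cover.

Suppose $\rho$ is finite. For a vector $x\in\mathbb R^B$ whose coordinates sum to zero, put $\|x\|^2=x^{\top}L^{+}x$, where $L^+$ is the pseudoinverse. Then $\|e_a-e_b\|^2=R(a,b)$. Write $\operatorname{osc}f=\max f-\min f$. The Cauchy–Schwarz inequality and the bound $f^{\top}L_tf=\pi_t(B)\operatorname{Var}_{\mu_t}f\le(\operatorname{osc}f)^2/4$ give

$$(\operatorname{osc}f)^2\le\rho\,f^{\top}Lf,\qquad L_t\preceq\frac{\rho}{4}L,\qquad R(a,b)\ge\frac4N\quad(a\ne b). \tag{1}$$

We also use a standard fact about reweighting. If $\operatorname{osc}f\le s$, then multiplying a distribution by $e^f$ and normalizing changes every probability, and hence every variance, by a factor between $e^{-s}$ and $e^s$. Taylor's formula for $u\mapsto\log Ee^{uf}$ therefore gives

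$$\tfrac12e^{-s}\operatorname{Var}f\ \le\ \log Ee^{f}-Ef\ \le\ \tfrac12e^{s}\operatorname{Var}f. \tag{2}$$

Logarithms are natural, and all constants hidden by $O(\cdot)$ are absolute.

## 3 MOVING ONE COUNT

In this section we show that the law of $S$ changes little when one count is moved from $b$ to $a$. We need the following matrix Chernoff bound.

**Theorem 1 (Tropp, 2011, Theorem 2.2)** *Suppose $N$ positive semidefinite matrices of dimension $k$ sum to the identity, and each has norm at most $\alpha$. Choose $j$ of them uniformly without replacement. For $0<\epsilon<1$, the least eigenvalue of their sum is below $(1-\epsilon)j/N$ with probability at most $k\exp(-\epsilon^2j/(2\alpha N))$.*

Fix a set $B$ of finite resistance diameter and a hypothesis $b\in B$. For a real function $g$ on $\mathbb Z^H$, define the random vector $G\in\mathbb R^B$ by

$$G(c)=g(S+e_c-e_b).$$

For $f\in\mathbb R^B$, let

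$$X_t=\mathbf 1\{Y_t\in B\}\sum_{c\in B}\mu_t(c)\,\big(f(Y_t)-f(c)\big)\,e_c .$$

Let $w_t$ be the sum of the coordinates of $X_t$, and let $D_t=X_t-w_te_b$. The next theorem rests on antisymmetry, as does the method of exchangeable pairs (Stein, 1986).

**Theorem 2 (exchange identity)** *For fixed $f$ and $g$, the conditional expectation of $X_t\cdot G$ given all outcomes other than $Y_t$ is zero. Moreover,*

$$Ew_t=0,\qquad Ew_t^2=f^{\top}L_tf,\qquad EX_t=ED_t=-L_tf,$$

$$|w_t|\le\operatorname{osc}f,\qquad\|D_t\|\le\sqrt\rho\,\operatorname{osc}f,$$

$$E|X_t|_1^2\le2f^{\top}L_tf,\qquad E\|D_t\|^2\le2\rho\,f^{\top}L_tf .$$

**Proof:** Let $s$ be the count vector of the other trials. The conditional expectation is

$$\pi_t(B)\sum_{y,c\in B}\mu_t(y)\mu_t(c)\big(f(y)-f(c)\big)\,g(s+e_y+e_c-e_b).$$

Exchanging $y$ and $c$ changes the sign of the summand, so the sum is zero.

The three equalities follow by direct computation, since $w_t=\mathbf 1\{Y_t\in B\}(f(Y_t)-\mu_t\cdot f)$. Clearly $|w_t|\le|X_t|_1\le\operatorname{osc}f$. By Jensen's inequality,

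$$E|X_t|_1^2\le\pi_t(B)\sum_{y,c}\mu_t(y)\mu_t(c)(f(y)-f(c))^2=2f^{\top}L_tf.$$

Finally, $D_t=\sum_cX_t(c)(e_c-e_b)$, so $\|D_t\|\le\sqrt\rho\,|X_t|_1$. □

We wish to estimate $E[(e_a-e_b)\cdot G]$. By Theorem 2, we may add $X_t$ to the vector $e_a-e_b$ without changing this expectation. On average, the addition cancels part of the vector by sending current through trial $t$. It also leaves a random error, which later trials can cancel in turn. Small resistance ensures that the cancellation outpaces the new errors.

**Theorem 3 (moving one count)** *Let $B$ have $n$ elements and resistance diameter $\rho\le\beta^3$, where $0<\beta\le1/10$. For distinct $a,b\in B$, put*

$$v=e_a-e_b,\quad R=R(a,b),\quad\lambda=\frac{\sqrt R}{1-5\beta},\quad\eta=\frac{4n}{\beta}\,e^{-\beta^3/(4\rho)} .$$

*There is a random variable $W$, determined by the outcomes and an independent random ordering of the trials, with the following properties.*

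*(a) $EW^2\le\lambda^2$, and $Ee^{uW/\lambda}\le e^{u^2}$ whenever $|u|\le1/(2\sqrt\rho)$.*

*(b) If $|g|\le1$, then $\big|Eg(S+v)-E[(1+W)g(S)]\big|\le\eta\sqrt R$.*

*(c) If $0\le g\le1$, then $Eg(S+v)\le(1+\beta)Eg(S)+2\eta$.*

*(d) If $B$ is the support of $p$, then $U=(L^+v)\cdot(S-ES)$ satisfies $E(W-U)^2\le\lambda^2-R+2\eta R$.*

**Proof:** Reveal the trials and their outcomes one at a time, in a uniformly random order. After $i$ steps, let

$$M_i=\frac N{N-i}\sum_{t\text{ unrevealed}}L_t .$$

Put $m=\lfloor(1-\beta)N\rfloor$. Equation 1 gives $N\ge4/\rho$, so $m\ge(1-2\beta)N$. Let $\tau$ be the first $i$ at which $i=m$ or the inequality $M_i\succeq(1-\beta)L$ fails. Since $M_0=L$, we have $\tau\ge1$.

*The process rarely stops early.* Let $\kappa_i$ be the largest number such that $M_i\succeq\kappa_iL$. The sequence $M_i$ is a martingale, and $\kappa_i$ is a concave function of $M_i$. Hence $(1-\beta/2-\kappa_i)_+$ is a submartingale with values in $[0,1]$. Apply Doob's maximal inequality, and then apply Theorem 1 to the matrices $(L^+)^{1/2}L_t(L^+)^{1/2}$ on the vectors of sum zero. With $\alpha=\rho/4$ and $j=N-m\ge\beta N$, we obtain

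$$\Pr(\tau<m)\le\frac2\beta\Pr\Big(\kappa_m<1-\frac\beta2\Big)\le\frac{2n}\beta\,e^{-\beta^3/(2\rho)} . \tag{3}$$

*Construction of $W$.* Put $\theta=\beta/(\rho\lambda)$, and start with $x_0=v$ and $W_0=0$. For $i<\tau$, set

$$r=\|x_i\|,\qquad z=\lambda\tanh(\theta r),\qquad f=\frac zr\,M_i^+x_i ,$$

with $f=0$ if $r=0$. Reveal the next trial $t$, form $D_t$ and $w_t$ with this $f$, and put

$$x_{i+1}=x_i+D_t,\qquad W_{i+1}=W_i+w_t.$$

Let $W=W_\tau$. Each $f$ is chosen before its trial is revealed, so Theorem 2 shows that no step changes $E[(x_i+W_ie_b)\cdot G]$. Thus, for every $g$,

$$Eg(S+v)-Eg(S)=E[Wg(S)]+E[x_\tau\cdot G]. \tag{4}$$

Write $E_i$ for expectation given the first $i$ steps, where $i<\tau$. We have $E_iL_t=M_i/N$ and $M_i^+\preceq L^+/(1-\beta)$. The latter gives $f^{\top}M_if\le z^2/(1-\beta)$ and $\operatorname{osc}f\le\sqrt\rho\,z/(1-\beta)$. Consequently,

$$E_iw_t=0,\qquad E_iw_t^2\le\frac{z^2}{(1-\beta)N},\qquad|w_t|\le\frac{\sqrt\rho\,z}{1-\beta}, \tag{5}$$

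$$E_iD_t=-\frac z{Nr}\,x_i,\qquad E_i\|D_t\|^2\le\frac{2\rho z^2}{(1-\beta)N},\qquad\|D_t\|\le\frac{\rho z}{1-\beta}. \tag{6}$$

Since $z\le\lambda$, the conditional variances in Equation 5 sum to at most $\lambda^2$, and $|w_t|\le2\sqrt\rho\,\lambda$. Part (a) follows, using $e^y\le1+y+y^2$ for $|y|\le1$.

*The remainder $x_\tau$ is small.* We use the potential $V(x)=\cosh(\theta\|x\|)-1$, of the kind employed by Pinelis (1994). Its second derivative in any unit direction is at most $\theta^2\cosh(\theta\|x\|)$. Equation 6 gives $\theta\|D_t\|\le\beta/(1-\beta)\le1/9$. By Taylor's formula,

$$E_iV(x_{i+1})\le V(x_i)-\frac{\theta z}N\sinh(\theta r)+\frac{e^{1/9}\theta^2\rho z^2}{(1-\beta)N}\cosh(\theta r).$$

Now $\theta\rho z\cosh(\theta r)=\beta\sinh(\theta r)$ and $e^{1/9}/(1-\beta)\le2$. Also $\sinh y\tanh y\ge\cosh y-1$. Therefore

$$E_iV(x_{i+1})\le\Big(1-\frac{\beta(1-2\beta)}{\rho N}\Big)V(x_i).$$

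Initially $V(x_0)\le e^{\theta\sqrt R}=e^{\beta(1-5\beta)/\rho}$. Iterating $m$ times and using $(1-2\beta)^2\ge1-4\beta$, we get

$$E[V(x_\tau);\ \tau=m]\le e^{-\beta^2/\rho}.$$

Since $V(x)\ge\theta^2\|x\|^2/2$ and $2/\theta^2\le8\rho^2R/\beta^2\le R$, it follows that

$$E[\|x_\tau\|^2;\ \tau=m]\le Re^{-\beta^2/\rho}.$$

To treat early stopping, note that $\rho z\le\rho\lambda\theta r=\beta r$. Equation 6 then gives

$$E_i\|x_{i+1}\|^2\le r^2-\frac{2zr}N+\frac{2\rho z^2}{(1-\beta)N}\le r^2 ,$$

so $E\|x_\tau\|^2\le R$. The last two bounds on $x_\tau$, Equation 3 and the Cauchy–Schwarz inequality yield

$$E\|x_\tau\|\le\sqrt R\Big(e^{-\beta^2/(2\rho)}+\sqrt{2n/\beta}\;e^{-\beta^3/(4\rho)}\Big)\le2\sqrt{nR/\beta}\;e^{-\beta^3/(4\rho)} . \tag{7}$$

*Proof of (b).* Condition on the first $\tau$ steps, and let $L'$ be the sum of $L_t$ over the unrevealed trials. One step earlier this sum was at least $\beta(1-\beta)L$. By Equation 1, $L'\succeq(\beta/2)L$.

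Use the single vector $f=(L')^+x_\tau$ in all the unrevealed trials, and put $x'=x_\tau+\sum_tX_t$, the sum being over these trials. By Theorem 2 and independence, the conditional expectations satisfy

$$E[x'\cdot G]=E[x_\tau\cdot G],\qquad Ex'=0,\qquad E|x'|_2^2\le2f^{\top}L'f\le\frac4\beta\|x_\tau\|^2 .$$

If $|g|\le1$, then $|x'\cdot G|\le\sqrt n\,|x'|_2$. Removing the conditioning and using Equation 7,

$$|E[x_\t\cdot G]|\le2\sqrt{n/\beta}\;E\|x_\tau\|\le\eta\sqrt R .$$

Together with Equation 4, this proves (b).

*Proof of (c).* By (b), it suffices to show that $E(W-\beta)_+\le\eta$. Take $u=\beta/(4\sqrt\rho)$ in (a), and recall that $\lambda\le2\sqrt\rho$. Then

$$E(W-\beta)_+\le\frac\lambda u\,e^{u^2-u\beta/\lambda}\le e^{-\beta^2/(16\rho)}\le\eta .$$

*Proof of (d).* Take $g(s)=(L^+v)\cdot(s-ES)$ in Equation 4. The left side equals $R$. The coordinates of $x_\tau$ sum to zero, so $|x_\tau\cdot G|=|x_\tau^{\top}L^+v|\le\sqrt R\,\|x_\tau\|$. Equation 7 now gives $E[WU]\ge(1-\eta)R$. The covariance matrix of $S$ is $L$, so $EU^2=R$, and (d) follows from (a). □

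## 4 INFERENCE USING SAMPLED LOCAL NETWORKS

The construction of Section 3 depends on the unknown $p$. In this section we give an algorithm that does not depend on $p$ or on $B$, and whose error is exactly the quantity that Theorem 3 controls.

**Definition** For $s\in\mathbb Z^H$, the *multiplicity* $Z(s)$ is the number of sequences $(y_1,\ldots,y_N)\in A_1\times\cdots\times A_N$ whose count vector is $s$.

**Algorithm (Combination by counting)**

**Input:** A design $A_1,\ldots,A_N$, its outcomes, and a reference hypothesis $o$.

**Output:** A distribution $q$ on $H$.

1. Form the count vector $S$.
2. For each $a\in H$, set $Z_a=Z(S-e_a+e_o)$.
3. Return $q(a)=Z_a/\sum_cZ_c$.

The output is always defined, because $Z_o=Z(S)\ge1$. In the example of Section 2, the counts of *spy*, *visitor* and *worker* are $(2,3,4)$. With *worker* as the reference, the multiplicities are $Z(1,3,5)=12$, $Z(2,2,5)=18$ and $Z(2,3,4)=39$. The algorithm returns $(12,18,39)/69$.

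Ratios of neighboring coefficients are classical estimators for power series distributions (Roy and Mitra, 1957). They eliminate nuisance parameters in the same way as conditional likelihood (Andersen, 1970). What we add is the analysis of their error on an arbitrary design.

The probability of a count vector is $Z(s)\prod_ap(a)^{s(a)}/\prod_tp(A_t)$. Hence, if $p(a),p(b)>0$ and $\Pr(S=s)>0$, then

$$\Lambda_{ab}(s):=\frac{\Pr(S=s-e_a+e_b)}{\Pr(S=s)}=\frac{p(b)}{p(a)}\cdot\frac{Z(s-e_a+e_b)}{Z(s)} . \tag{8}$$

Denote the error in the log odds by

$$\Delta_{ab}=\log\frac{q(a)}{q(b)}-\log\frac{p(a)}{p(b)} .$$

Whenever $S'=S+e_o-e_b$ lies in the support of $S$, Equation 8 gives

$$\Delta_{ab}=\log\Lambda_{ab}(S'). \tag{9}$$

**Theorem 4 (accuracy on every cover of small resistance)** *Consider any design and any $p$. Let $B$ be a set of $n\ge2$ hypotheses of positive probability with resistance diameter $\rho$. Let $0<\delta\le1/2$, put $\ell=\log(n/\delta)$, and suppose that $\rho\ell\le20^{-4}$. There is an event $\mathcal E$ of probability at least $1-\delta$ such that, for every reference $o\in B$ and all $a,b\in B$,*

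$$|\Delta_{ab}|\le15\sqrt{R(a,b)\,\ell}\quad\text{on }\mathcal E, \tag{10}$$

$$E[\Delta_{ab}^2;\ \mathcal E]\le\big(1+O((\rho\ell)^{1/4})\big)\,R(a,b). \tag{11}$$

**Proof:** Put $\beta=2(\rho\ell)^{1/4}$. Then $\beta\le1/10$, $\ell>1$ and $\rho\le\beta^3$, so Theorem 3 applies. Since $4\ell/\beta\ge20\ell+2/\beta$, its error term satisfies

$$\eta=\frac{4n}\beta\,e^{-4\ell/\beta}\le\beta^2e^{-19\ell}.$$

Fix distinct $a,b\in B$. Write $\Lambda=\Lambda_{ab}$ and $\bar W(s)=E[W\mid S=s]$. In Theorem 3(b), let $g$ be the sign of $\Lambda-1-\bar W$ on the support of $S$, and zero elsewhere. Then $Eg(S+v)=E[\Lambda(S)g(S)]$, so

$$E\,|\Lambda(S)-1-\bar W(S)|\le\eta\sqrt R . \tag{12}$$

Let $\Gamma_{ab}$ be the set of $s$ in the support of $S$ for which

$$|\bar W(s)|\le6\lambda\sqrt\ell\qquad\text{and}\qquad|\Lambda(s)-1-\bar W(s)|\le\beta\sqrt R .$$

By Jensen's inequality, Theorem 3(a) holds for $\bar W(S)$ as well. Taking $u=\pm3\sqrt\ell$ shows that the first condition fails with probability at most $2e^{-9\ell}$. By Equation 12, the second fails with probability at most $\eta/\beta$. Thus $\Pr(S\notin\Gamma_{ab})\le3e^{-9\ell}$.

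If $o=b$, then $S'=S$. Otherwise apply Theorem 3(c) to the pair $o,b$. In both cases,

$$\Pr(S'\notin\Gamma_{ab})\le4e^{-9\ell}.$$

Let $\mathcal E$ be the event that $S+e_o-e_b\in\Gamma_{ab}$ for all $o,a,b\in B$ with $a\ne b$. Its complement has probability at most $4n^3e^{-9\ell}\le\delta$.

On $\Gamma_{ab}$ we have $|\Lambda-1|\le13\sqrt{R\ell}\le\beta/2$, and so $|\log\Lambda|\le(1+\beta)|\Lambda-1|$. With Equation 9, this proves Equation 10.

By Minkowski's inequality,

$$E[(\Lambda(S)-1)^2;\ S\in\Gamma_{ab}]\le(\lambda+\beta\sqrt R)^2.$$

Apply Theorem 3(c) once more, to the function equal to $(\Lambda-1)^2/(169R\ell)$ on $\Gamma_{ab}$ and to zero elsewhere. We obtain

$$E[(\Lambda(S')-1)^2;\ S'\in\Gamma_{ab}]\le(1+\beta)(\lambda+\beta\sqrt R)^2+338\,\eta R\ell=(1+O(\beta))R .$$

This proves Equation 11. □

Equation 10 holds for all references at once. When $B$ is the support of $p$, it therefore remains valid if $o$ is any hypothesis observed in the data.

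We next describe the accuracy of $q$ as a distribution. Write $\mathrm{KL}(p\|q)=\sum_ap(a)\log(p(a)/q(a))$ for the excess logarithmic loss.

**Theorem 5 (diagnostic accuracy)** *Let the reference $o\in B$ be fixed.*

*(a) Under the assumptions of Theorem 4, if $B$ is the support of $p$, then*

$$E[\mathrm{KL}(p\|q);\ \mathcal E]\le\big(1+O((\rho\ell)^{1/4})\big)\,\bar R/4 .$$

*(b) Consider any sequence of designs, distributions and pairs of distinct $a,b\in B$, in which $B$ is the support of $p$ and $\rho\log n\to0$. Then $\Delta_{ab}/\sqrt{R(a,b)}$ converges in law to a standard normal variable.*

*(c) For any $B$ with $\rho\log(2n)\le20^{-4}$,*

$$E\,\tfrac12|q-p|_1\le3\sqrt\rho+2\,p(H\setminus B).$$

**Proof:** (a) A hypothesis of probability zero is never observed, so it receives $q(a)=0$. On $\mathcal E$, the function $f=\log(q/p)$ on $B$ satisfies $E_pe^f=1$ and $\operatorname{osc}f\le\beta$. Equation 2 gives

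$$\mathrm{KL}(p\|q)\le\tfrac12e^\beta\operatorname{Var}_pf=\tfrac14e^\beta\sum_{a,b}p(a)p(b)\Delta_{ab}^2 .$$

Now use Equation 11.

(b) Take $\delta=\rho$, so that $\beta$ and $\eta$ tend to zero. The variable $U$ of Theorem 3(d) is a function of $S$. That result and Equation 12 therefore give $E|\Lambda_{ab}(S)-1-U|=o(\sqrt R)$.

The variable $U$ has variance $R$. It is a sum of independent centered terms, each at most $\operatorname{osc}(L^+v)\le\sqrt{\rho R}$ in absolute value. By Lindeberg's theorem, $(\Lambda_{ab}(S)-1)/\sqrt R$ is asymptotically standard normal. By Theorem 3(c), the laws of $S$ and $S'$ differ by at most $\beta+2\eta$ in total variation. Since $R\to0$, the claim follows from Equation 9.

(c) Take $\delta=1/2$, and put $y(a)=p(o)Z_a/Z_o$. If $p(a)=0$, then $y(a)=0$. Otherwise $y(a)=p(a)\Lambda_{ao}(S)$, and $E\Lambda_{ao}(S)\le1$ by Equation 8. Thus $E|y(a)-p(a)|\le2p(a)$ for every $a$. For $a\in B$, Equation 12 and Theorem 3(a) improve this bound to $3\sqrt\rho\,p(a)$. Finally, $q$ is the normalization of $y$, so $|q-p|_1\le2|y-p|_1$. □

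Part (c) replaces the assumption of strict positivity. Suppose the reference belongs to a set of small resistance diameter that carries most of the probability. Then the other hypotheses cost at most twice their total probability, however poorly they are connected. The algorithm need not be told which set this is.

It remains to consider the running time. Form the $N\times N$ matrix with one row for each trial and $s(a)$ columns for each hypothesis $a$. Let an entry be 1 if the hypothesis belongs to the trial's subset, and 0 otherwise. The permanent of this matrix is $Z(s)\prod_as(a)!$.

Jerrum et al. (2004) approximate the permanent of such a matrix within a factor $1\pm\epsilon$, with probability $1-\delta$, in time polynomial in $N$, $1/\epsilon$ and $\log(1/\delta)$. Taking $\epsilon=1/N$ changes each log odds by $O(1/N)$. By Equation 1 this is $O(\sqrt{\rho R(a,b)})$, which is of lower order than the errors above. Line 2 can thus be carried out to sufficient accuracy in randomized time polynomial in $N$, $|H|$ and $\log(1/\delta)$.

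## 5 OPTIMALITY AND THE FAILURE OF MAXIMUM LIKELIHOOD

We now show that resistance limits every method. In this section $B$ is the support of $p$. We call $p'$ *$\gamma$-close* to $p$ if it has the same support and $\operatorname{osc}\log(p'/p)\le\gamma$. The resistances of $p'$ are then within a factor $e^\gamma$ of those of $p$.

**Theorem 6 (lower bounds)**

*(a) For every design, every $p$ and all distinct $a,b\in B$, there is a $p'$ that is $\frac12$-close to $p$ and has the following property. Under $p$ or under $p'$, any estimator has $|\Delta_{ab}|\ge\frac14\min(1,\sqrt{R(a,b)})$ with probability at least $1/3$.*

*(b) Suppose $\gamma=(\rho\log n)^{1/3}\le1/2$. There is a prior on distributions $p'$ that are $\gamma$-close to $p$ under which every estimator satisfies, for all $a,b\in B$,*

$$E\min(\Delta_{ab}^2,1)\ge(1-O(\gamma))R(a,b),\qquad E\min(\mathrm{KL}(p'\|q),1)\ge(1-O(\gamma))\bar R/4 .$$

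*(c) Let $p$ be uniform on $n\ge16$ hypotheses, and let every trial use all of them, so that $\rho=2n/N$. Put $s^2=\min(1,\rho\log n/8)$. For every estimator $q$, there is a $p'$ that is $s$-close to $p$ under which $\max_{a,b}|\Delta_{ab}|\ge\log(1+s)$ with probability at least $1/2$.*

**Proof:** (a) Write $R=R(a,b)$. Choose $f$ with $f(a)=1$, $f(b)=0$ and $f^{\top}Lf=1/R$. Truncating $f$ to $[0,1]$ does not increase this quadratic form, so assume $\operatorname{osc}f=1$. Let $p'\propto pe^{sf}$, where $s=\frac12\min(1,\sqrt R)$.

By Equation 2, the divergence between the two laws of the outcomes is at most $e^ss^2/(2R)\le e^{1/2}/8$. By Pinsker's inequality, their total variation distance is at most $1/3$. The two log odds differ by $s$, so the probabilities of erring by at least $s/2$ sum to at least $2/3$.

(b) For $y\in\mathbb R^B$ of sum zero, let $p_y\propto pe^y$. Put $T=\gamma^2/(24\rho\log n)$, and give $y$ the density proportional to $\phi^2$, where

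$$\phi(y)=e^{-y^{\top}Ly/(4T)}\,(\gamma-\operatorname{osc}y)_+ .$$

Under the centered Gaussian law with covariance $TL^+$, we have $\Pr(\operatorname{osc}y>\gamma/2)\le n^2e^{-\gamma^2/(8T\rho)}\le1/2$. Thus the Gaussian expectation of $(\gamma-\operatorname{osc}y)_+^2$ is at least $\gamma^2/8$.

Fix distinct $a,b$, and consider the direction $u=L^+(e_a-e_b)/\sqrt R$. It satisfies $u^{\top}Lu=1$, $\operatorname{osc}u\le\sqrt\rho$ and $u(a)-u(b)=\sqrt R$. The Fisher information of the outcomes in this direction is at most $e^\gamma$. The Gaussian variance of $u^{\top}Ly$ is $T$, so the Fisher information of the prior is

$$\frac{4\int(\partial_u\phi)^2}{\int\phi^2}\le\frac{8\,(\gamma^2/(4T)+\rho)}{\gamma^2/8}\le480\,\gamma .$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the squared directional derivative of the target, divided by the sum of these two informations. Hence every estimator has

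$$E\Delta_{ab}^2\ge\frac{R(a,b)}{e^\gamma+480\gamma}. \tag{13}$$

Clipping an estimate to within $\gamma$ of $\log(p(a)/p(b))$ does not increase its error, and leaves an error of at most $2\gamma\le1$. Equation 13 for the clipped estimate gives the first claim.

For the second, note that the distributions $\gamma$-close to $p$ form a compact convex set. Let $\tilde q$ minimize $\mathrm{KL}(\cdot\|q)$ on this set, and take $\tilde q=p$ if $q$ vanishes somewhere on $B$. The Pythagorean inequality (Csiszár, 1975) gives $\mathrm{KL}(p_y\|\tilde q)\le\mathrm{KL}(p_y\|q)$. Also $\mathrm{KL}(p_y\|\tilde q)\le2\gamma\le1$. By Equation 2,

$$\mathrm{KL}(p_y\|\tilde q)\ge\tfrac14e^{-3\gamma}\sum_{a,b}p(a)p(b)\tilde\Delta_{ab}^2 ,$$

where $\tilde\Delta_{ab}$ are the errors of $\tilde q$. Apply Equation 13 to each term.

(c) Let $p_a$ be proportional to $1+s$ at $a$ and to 1 elsewhere. Its chi-square divergence from $p$ is at most $s^2/n$. The Kullback–Leibler divergence for $N$ trials is therefore at most $Ns^2/n\le\frac14\log n$. By Fano's inequality, any rule for identifying $a$ fails, for some $a$, with probability at least $\frac34-\log2/\log n\ge\frac12$. If all errors are below $\log(1+s)$, the largest coordinate of $q$ identifies $a$. □

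Part (a) shows that $\rho\to0$ is necessary for uniform consistency on every design. Part (c) shows that $\rho\log n\to0$ is necessary on some designs, and Theorem 4 shows that it is sufficient on all.

Part (b) shows that the leading constants in Equation 11 and Theorem 5(a) are sharp. To account for the exceptional event, suppose $\rho\log N\to0$ and take $\delta=N^{-2}$. For $a\ne b$ we have $1/R(a,b)\le L(a,a)$, and $L(a,a)$ is at most both $\sum_t\pi_t(a)$ and $N(1-p(a))$. It follows that $n\le\rho N$ and $\bar R\ge1/N$. Thus $\rho\ell\to0$, and $\delta$ is negligible beside $R(a,b)$ and $\bar R$. In this regime the algorithm matches both bounds of part (b) to a factor $1+o(1)$.

One might expect maximum likelihood to have the same properties. Neyman and Scott (1948) showed that it can be biased when there are many nuisance parameters, and Breslow (1981) studied this bias for odds ratios. Their examples have few observations per parameter. The next theorem shows that the bias can accumulate along a cover even when every hypothesis is sampled heavily.

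**Theorem 7 (divergence of maximum likelihood)** *For each integer $d\ge2$, there is a design by pairs on $n=\Theta(d^6)$ hypotheses, with all odds between $1/4$ and $4$ and with $\rho=O(1/d)$, that has the following property. With probability $1-O(1/d)$, the maximum likelihood estimate exists and assigns odds of at least $e^{2d/25}$ to two equally probable hypotheses.*

**Proof:** Let $J=d^2$. Take hypotheses $b_0,\ldots,b_J$ of weight 1, hypotheses $a_1,\ldots,a_J$ of weight 4, and hypotheses $c_{ji}$ of weight 2 for $1\le j\le J$ and $1\le i\le d^4$. Let $p$ be proportional to the weights. Give $d$ trials to each pair $\{b_{j-1},c_{ji}\}$ and to each pair $\{c_{ji},a_j\}$. Give $d^5$ trials to each pair $\{a_j,b_j\}$.

The series and parallel laws give $R(b_0,b_J)=O(d^{-3})$ and $\rho=O(1/d)$. Except with probability $O(d^6(2/3)^d)$, every pair shows both outcomes, and then the maximum likelihood estimate $\hat p$ exists (Ford, 1957). The design is a chain of blocks in which consecutive blocks share one hypothesis. The odds within each block are therefore fitted separately.

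Consider the block between $b_{j-1}$ and $a_j$. Let $\alpha_i$ and $\gamma_i$ be the frequencies with which $a_j$ and $b_{j-1}$, respectively, occur in their trials against $c_{ji}$. Put

$$u_i=\alpha_i+\gamma_i-1,\qquad y_i=\alpha_i-\gamma_i.$$

These have means $0$ and $1/3$, and each has variance $4/(9d)$. Let a bar denote the average over $i$. By Chebyshev's inequality, the following hold except with probability $O(d^{-3})$:

$$\bar y\ge\frac13-\frac1{100d},\qquad\overline{u^2}\ge\frac1{3d}. \tag{14}$$

Let hats denote fitted values. The likelihood equations say that $\hat u_i=u_i$ and that the average of the $\hat y_i$ is $\bar y$. For every $i$, the fitted odds $\omega=\hat p(a_j)/\hat p(b_{j-1})$ satisfy

$$\omega=\frac{\hat\alpha_i(1-\hat\gamma_i)}{\hat\gamma_i(1-\hat\alpha_i)}=\frac{(1+\hat y_i)^2-u_i^2}{(1-\hat y_i)^2-u_i^2}.$$

Since $\bar y>0$, we have $\omega>1$ and $0<\hat y_i<1$. Put $\zeta=(\omega-1)/(\omega+1)$ and $F=(\sqrt\omega-1)/(\sqrt\omega+1)$. Then

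$$2\hat y_i=\zeta(1+\hat y_i^2-u_i^2),\qquad2F=\zeta(1+F^2).$$

Subtracting gives $(F-\hat y_i)\,(2-\zeta(F+\hat y_i))=\zeta u_i^2$. The second factor lies in $(0,2]$, and $\zeta\ge F$, so $F-\hat y_i\ge Fu_i^2/2$. Averaging and using Equation 14,

$$F\ge\bar y\,\Big(1+\tfrac12\overline{u^2}\Big)\ge\frac13+\frac1{25d}.$$

Hence $\log\omega=4\operatorname{artanh}F\ge\log4+4/(25d)$.

In the block $\{a_j,b_j\}$, the frequency of $a_j$ is within $1/(100d)$ of $4/5$, except with probability $O(d^{-3})$. In that case $\log(\hat p(a_j)/\hat p(b_j))\le\log4+2/(25d)$.

With probability $1-O(1/d)$, all these bounds hold for every $j$. Then $\log(\hat p(b_j)/\hat p(b_{j-1}))\ge2/(25d)$ for every $j$. Summing over $j$ gives $\hat p(b_J)/\hat p(b_0)\ge e^{2d/25}$. □

On the same design, for large $d$, Theorem 4 shows that the counting algorithm estimates these log odds to within $O(\sqrt{d^{-3}\log d})$ with probability $1-1/d$.

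## 6 OPEN PROBLEMS

We do not know whether Theorem 5(b), which concerns a single pair, holds under the weaker condition $\rho\to0$. The known approximation schemes for the permanent are slow, and it would be useful to have a nearly linear algorithm with the same guarantees. Our analysis also covers only sampling error on a fixed design. Systematic errors in the local networks, and designs that adapt to earlier outcomes, remain to be treated.
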